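\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{{\huge A sharp regularity threshold for the averaged controls of the wave equation with unknown velocity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: We study how fast the spectral method of Abdelli and Castro, with $N$ modes in dimension $d$, converges to the averaged boundary control of a wave equation with unknown constant velocity. Assume that the averaged observability inequality holds, let $\kappa$ be the condition number of the Gramian and let $q$ be the ratio of the extreme velocities. We prove that the rate $N^{-\alpha/d}$, which was claimed for all data with $\alpha$ additional derivatives, holds for $\alpha<s_*=\log_q\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$, and that smoother data give the rate $N^{-s_*/d}$. This threshold cannot be improved. For a string with two commensurable velocities and a suitable time cutoff we find the exact order of the error for every $\alpha$, and we show that the optimal control of a single sine mode can be a nowhere differentiable Weierstrass function. Finally, in every smooth bounded domain and for every large $q$ we construct a law with two velocities, the smaller one too slow to be controlled alone, such that the system is exactly controllable in average but some $C^\infty$ compactly supported targets admit no control with more than $C/\log q$ derivatives in time.}

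\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be open and nonempty. We deal with the system
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
u_{tt}-c^2\Delta u=0 & \text{in }\Omega\times(0,T),\\
u=f\chi_{\Gamma_0} & \text{on }\Gamma\times(0,T),\\
u(0)=u^0,\quad u_t(0)=u^1 & \text{in }\Omega,
\end{array}
\right.
\end{equation}
in which the constant velocity $c$ is known only through its law. This is a probability measure $\mu$ on an interval $[c_-,c_+]$ with $0<c_-<c_+<\infty$, and we write $q=c_+/c_-$. Given $(u^0,u^1)$ and a target $(u^0_T,u^1_T)$ in $L^2(\Omega)\times H^{-1}(\Omega)$, a \textbf{control in average} is a function $f\in L^2((0,T)\times\Gamma_0)$, the same for all $c$, such that
\begin{equation}\label{target}
\int u(T;c)\,d\mu(c)=u^0_T,\qquad \int u_t(T;c)\,d\mu(c)=u^1_T .
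\end{equation}
This is the setting of M. Abdelli and C. Castro \cite{AC}, who write $c^2=a(\sigma)$ with $a\in L^\infty$ and integrate in $\sigma$ over an interval. If the interval has length one, $\mu$ is the distribution of $\sqrt a$, and all the laws above arise in this way.

Averaged control goes back to E. Zuazua \cite{Z}, and was developed for random evolution equations in \cite{LuZ}. For waves, M. Lazar and E. Zuazua \cite{LaZ} treated two velocities by microlocal methods, and J. Loh\'eac and E. Zuazua \cite{LoZ} proved exact controllability in average when the law is a small perturbation of a Dirac mass.

The approximation of the controls was addressed in \cite{AC}, by adapting the Galerkin method of \cite{BBL,B}. Fix a cutoff $\eta\in C_c^\infty(0,T)$ with $0\le\eta\le1$. Let $f$ be the control in average that minimizes $\int_0^T\|f(t)\|^2_{L^2(\Gamma_0)}\,dt/\eta(t)$, and let $f^N$ be the minimizer when (\ref{target}) is required only for the first $N$ Fourier coefficients. It is proved in \cite{AC} that $f^N\to f$ in $L^2$ if an averaged observability inequality holds. A remark in Section 5 of that paper adds that, for data with $\alpha$ more derivatives than $L^2\times H^{-1}$,
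\begin{equation}\label{claim}
\|f-f^N\|_{L^2((0,T)\times\Gamma_0)}\le CN^{-\alpha/d}.
\end{equation}
For a known velocity, (\ref{claim}) is a consequence of the fact that the Hilbert Uniqueness Method with a smooth cutoff preserves regularity, a principle due to B. Dehman and G. Lebeau \cite{DL} and to S. Ervedoza and E. Zuazua \cite{EZ}. The remark asserts, without proof, that averaged controls have the same property. The principle is known to have limitations for equations with memory \cite{P}, but we know of no earlier proof or counterexample for averaged controls.

In this paper we show that (\ref{claim}) is false in general, and we determine the range in which it can be guaranteed. The mechanism is the following. A mode of spatial frequency $\lambda$ with velocity $c_+$ oscillates in time exactly as a mode of frequency $q\lambda$ with velocity $c_-$. A control acting on the first one excites the second one, the correction of this effect excites the frequency $q^2\lambda$, and so on. Let $\kappa>1$ be the condition number in the observability inequality (Definition \ref{def} below) and put
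\begin{equation}\label{sstar}
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad s_*=s_*(\kappa,q)=\frac{\log(1/\theta)}{\log q}.
\end{equation}
We prove three results.
\begin{enumerate}
\item For every domain and every law satisfying the observability inequality, (\ref{claim}) holds if $\alpha<s_*$. The error is $O(N^{-s_*/d}\sqrt{\log N})$ if $\alpha=s_*$ and $O(N^{-s_*/d})$ if $\alpha>s_*$ (Theorem \ref{th1}).

\item For every rational $q>1$ and every $\kappa>1$ there is a one-dimensional example, with two velocities and a suitable cutoff, in which (\ref{claim}) fails for all $\alpha\ge s_*$. When $q$ is an integer the three bounds above are attained (Theorem \ref{th2}). For instance, if the velocity of a unit string is $1$ or $2$ with equal probabilities, the optimal control from rest to $(\sin\pi x,0)$ is, for such a cutoff,
\begin{equation}\label{weier}
f(T-\tau)=\eta(T-\tau)\Big[\sin\pi\tau-\frac34\sum_{k\ge0}\Big(-\frac12\Big)^k\sin(2^k\pi\tau)\Big].
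\end{equation}
It has no derivative at any point where $\eta>0$ (Proposition \ref{prop}).

\item In every smooth domain there are examples in which no other choice of the control restores the regularity. Suppose that a single wave equation is observable from $\Gamma_0$ in some time, and let $T$ be small. For every large $q$ there is a law on $\{1,q\}$ that satisfies the observability inequality with $\kappa$ independent of $q$, and such that for generic smooth $g$ supported in a fixed ball, no control in average from rest to $(0,g)$ is of class $H^s$ in time with $s>C/\log q$ (Theorem \ref{th3}). Hence the order $1/\log q$ in (\ref{sstar}) is the right one in each of these geometries.
\end{enumerate}

The first result rests on the polynomial approximation argument of S. Demko, W. Moss and P. Smith \cite{DMS} for the inverse of a band matrix. What we add is that the averaged Gramian is, up to a smoothing operator, block tridiagonal on a geometric scale of frequencies, with the same spectral bounds. In the examples, observability is obtained by letting one velocity dominate the other, as in \cite{LoZ}. The third result combines the classical parametrices for the boundary value problem with an iteration over the scales $q^{-n}$.

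The paper is organized as follows. In section \ref{sec2} we write the continuous and the discrete problems in terms of the Gramian. Section \ref{sec3} contains the convergence rates. In section \ref{sec4} we prove their optimality for the string. Section \ref{sec5} treats general domains, and in section \ref{sec6} we indicate what remains open.

\section{The Gramian of the control in average}\label{sec2}

In this section we fix the notation and recall the variational framework of \cite{LuZ,AC}. All of it is standard.

Let $A=(-\Delta_D)^{1/2}$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ and real orthonormal eigenfunctions $w_n$. We write $x\asymp y$ when the quotient is bounded above and below by positive constants. By Weyl's law, $\lambda_n\asymp n^{1/d}$. Let $\cH^s$ be the space of series $\sum v_nw_n$ with $\sum\lambda_n^{2s}|v_n|^2<\infty$, let $\cX^s=\cH^s\times\cH^s$ with norm $\|\cdot\|_s$, and let $P^N$ be the projection on the first $N$ modes. Both $P^N$ and the functions of $A$ act componentwise on pairs. We denote the data by $\bu=(u^0,u^1,u^0_T,u^1_T)$ and their norm in $(\cH^\alpha\times\cH^{\alpha-1})^2$ by $|\bu|_\alpha$.

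Controls are extended by zero to $\R\times\Gamma$. We say that a control is \textbf{of class $H^s$} if this extension is in $H^s(\R;L^2(\Gamma))$. For $s<1/2$ this just means $f\in H^s(0,T;L^2(\Gamma_0))$. It is convenient to reverse the time and to write $h(\tau)=f(T-\tau)$ and $\check\eta(\tau)=\eta(T-\tau)$.

Let $\nu$ be the outer normal and $z_n=-\lambda_n^{-1}\partial_\nu w_n$. For $\psi=(\psi^0,\psi^1)$, and for a compactly supported distribution $F$ on $\R\times\Gamma$, we define
\begin{align*}
\cO_c\psi(\tau)&=\sum_n\big(\psi^0_n\cos(c\lambda_n\tau)+\psi^1_n\sin(c\lambda_n\tau)\big)z_n,\\
L_cF&=\Big(\sum_n\langle F,\cos(c\lambda_n\tau)z_n\rangle w_n,\ \sum_n\langle F,\sin(c\lambda_n\tau)z_n\rangle w_n\Big).
\end{align*}
These operators are adjoint to each other, and $\cO_1\psi$ is the normal derivative of a Dirichlet wave with velocity one. Since $\cO_c\psi(\tau)=\cO_1\psi(c\tau)$, the direct inequality (see \cite{Li}) and the conservation of energy give, for every bounded interval $I$ and every $c>0$,
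\begin{equation}\label{direct}
\|\cO_c\psi\|^2_{L^2(I\times\Gamma)}\le C_\Omega\,(c^{-1}+|I|)\,\|\psi\|_0^2 .
\end{equation}
In particular the $z_n$ are bounded in $L^2(\Gamma)$, and $L_c:L^2(I\times\Gamma)\to\cX^0$ satisfies the same bound as $\cO_c$. We also note that
\begin{equation}\label{deriv}
\partial_\tau\cO_c\psi=c\,\cO_c(A\psi^1,-A\psi^0),\qquad \|L_cF\|_k=c^{-k}\|L_c\partial_\tau^kF\|_0\quad(k\in\mathbb N).
\end{equation}

The Fourier coefficients of the solution of (\ref{wave}) satisfy
\begin{equation}\label{ode}
u_n''+c^2\lambda_n^2u_n=c^2\lambda_n\langle f(t),z_n\rangle_{L^2(\Gamma)} .
\end{equation}
Hence, if the initial data vanish,
\begin{equation}\label{state}
\big(A^{-1}u_t(T;c),\,u(T;c)\big)=D_cL_ch,\qquad D_c=\mathrm{diag}(c^2,c).
\end{equation}
For general data let $\bar u$ be the average of the solutions without control. Then (\ref{target}) reads
\begin{equation}\label{moment}
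\int D_cL_ch\,d\mu(c)=b,\qquad b=\big(A^{-1}(u^1_T-\bar u_t(T)),\ u^0_T-\bar u(T)\big).
\end{equation}
We have $\|b\|_\alpha\le C|\bu|_\alpha$, and each $b\in\cX^\alpha$ comes from data with $u^0=u^1=0$ and $|\bu|_\alpha=\|b\|_\alpha$.

The averaged observation $\cO$ and the Gramian $G$, a bounded self-adjoint operator on $\cX^0$, are defined by
$$
\cO=\int\cO_cD_c\,d\mu(c),\qquad \langle G\psi,\psi\rangle=\int_0^T\check\eta(\tau)\,\|\cO\psi(\tau)\|^2_{L^2(\Gamma_0)}\,d\tau .
$$
If $\phi(\cdot\,;c)$ is the Dirichlet wave with velocity $c$ and data $(-A^{-1}\psi^0,\psi^1)$ at $t=T$, then $\cO\psi(\tau)=\int c^2\partial_\nu\phi(T-\tau;c)\,d\mu(c)$. This is the quantity observed in \cite{AC}.

\begin{defn}\label{def}
The system is \textbf{observable in average with condition number $\kappa>1$} if there are $m,\omega>0$ such that, for all $\psi\in\cX^0$,
\begin{equation}\label{obs}
m\big(\|\psi^0\|_{L^2}^2+\omega^2\|\psi^1\|_{L^2}^2\big)\le\langle G\psi,\psi\rangle\le\kappa m\big(\|\psi^0\|_{L^2}^2+\omega^2\|\psi^1\|_{L^2}^2\big).
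\end{equation}
\end{defn}

The lower bound is the hypothesis of \cite{AC}. By (\ref{direct}) it implies (\ref{obs}) for some $\kappa$. The factor $\omega$ makes $\kappa$ independent of the unit of time.

\begin{rem}\label{atoms}
Our examples are laws with atoms, and this cannot be avoided. For $\psi=(w_n,0)$ we have $\langle G\psi,\psi\rangle\le C\int_0^T|\int c^2e^{ic\lambda_n\tau}d\mu(c)|^2d\tau$. By Wiener's lemma this tends to zero if $\mu$ has no atoms, and then (\ref{obs}) fails. The same test is used in \cite{BE} for the Schr\"odinger equation with an absolutely continuous law.
\end{rem}

Under (\ref{obs}) all data are controllable in average. The optimal control and its approximation are given on $\Gamma_0$ by
\begin{equation}\label{hum}
\begin{array}{ll}
f(T-\tau)=\check\eta\,\cO\hat\psi, & G\hat\psi=b,\\[2pt]
f^N(T-\tau)=\check\eta\,\cO\hat\psi^N,\quad & P^NG\hat\psi^N=P^Nb,\quad \hat\psi^N=P^N\hat\psi^N .
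\end{array}
\end{equation}
We measure the error by
$$
\cE_N(\alpha)=\sup_{|\bu|_\alpha\le1}\|f-f^N\|_{L^2((0,T)\times\Gamma_0)},\qquad \alpha\ge0,\quad N\ge2 .
$$

\begin{lem}\label{cea}
Assume (\ref{obs}). Then:
\begin{enumerate}
\item[(i)] $\|f-f^N\|_{L^2}\le C\|(I-P^N)\hat\psi\|_0$.
\item[(ii)] If the lower bound in (\ref{obs}) also holds, for some $m>0$, with $\eta^2$ in place of $\eta$, then $\|f-f^N\|_{L^2}\asymp\|(I-P^N)\hat\psi\|_0$.
\item[(iii)] If $\hat\psi\in\cX^s$ with $s\ge0$, then $f$ is of class $H^s$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e=\hat\psi-\hat\psi^N$. As $\eta^2\le\eta$, we have $\|f-f^N\|^2\le\langle Ge,e\rangle$. Moreover $\hat\psi^N$ is the best approximation of $\hat\psi$ in the range of $P^N$ for the norm defined by $G$. This gives (i). In the situation of (ii), $\|(I-P^N)\hat\psi\|_0\le\|e\|_0\le C\|f-f^N\|$. Statement (iii) follows from (\ref{direct}) and (\ref{deriv}) for integer $s$, and by interpolation for all $s$.
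\end{proof}

\section{Convergence rates for the discrete averaged controls}\label{sec3}

In this section $\mu$ is any law on $[c_-,c_+]$ for which (\ref{obs}) holds. We group the frequencies in blocks by setting
$$
\ell_k=q^k-q^{k/2},\qquad \Pi_k=\mathbf 1_{(\ell_k,\ell_{k+1}]}(A),\qquad k\ge0 .
$$
The eigenvalues in the block $k$ are comparable to $q^k$, so that $\|\psi\|_s^2\asymp\sum_kq^{2ks}\|\Pi_k\psi\|_0^2$. We call an operator $Z$ \emph{tridiagonal} if $\Pi_kZ\Pi_j=0$ for $|k-j|\ge2$. A tridiagonal operator that is bounded on $\cX^0$ is bounded on every $\cX^s$.

\begin{lem}\label{band}
For every $M>0$ there is $C_M$ such that $\|\Pi_kG\Pi_j\|\le C_Mq^{-M\max(j,k)}$ whenever $|k-j|\ge2$.
\end{lem}

\begin{proof}
By symmetry we may take $k\ge j+2$. If $\lambda_n$ is in the block $k$, $\lambda_{n'}$ is in the block $j$, and $c,c'\in[c_-,c_+]$, then
$$
c\lambda_n-c'\lambda_{n'}\ge c_-(\ell_k-q\ell_{k-1})=c_-(\sqrt q-1)\,q^{k/2}.
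$$
The entries of $G$ between the modes $n$ and $n'$ are bounded by
$$
C\,|\langle z_n,z_{n'}\rangle_{L^2(\Gamma_0)}|\ \sup_{c,c',\pm}\Big|\int\check\eta(\tau)\,e^{i(c\lambda_n\pm c'\lambda_{n'})\tau}d\tau\Big| .
$$
Since $\check\eta\in C_c^\infty$, this is $O(q^{-M'k})$ for every $M'$. Each of the two blocks contains $O(q^{dk})$ modes, and the lemma follows.
\end{proof}

Multiplying the second component by a constant commutes with $\Pi_k$ and $P^N$. After this change of variables we may, and do, assume $\omega=1$ in the rest of the section.

Simply deleting the blocks of Lemma \ref{band} could increase the condition number, and we would lose the exponent. The next lemma avoids this.

\begin{lem}\label{exact}
For every $M>0$ there is an invertible self-adjoint operator $G_1$ on $\cX^0$ such that $G_1-G$ is bounded from $\cX^0$ to $\cX^M$ and
\begin{equation}\label{decay}
\|\Pi_kG_1^{-1}\Pi_j\|\le C\theta^{|k-j|},\qquad j,k\ge0 .
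\end{equation}
\end{lem}

\begin{proof}
Let $m_0=m/(1-\theta)^2$, so that $\kappa m=m_0(1+\theta)^2$. By (\ref{obs}),
$$
G=m_0(1+\theta^2-2\theta Z),\qquad Z=Z^*,\quad\|Z\|\le1 .
$$
Let $R=\sum_{|k-j|\ge2}\Pi_kZ\Pi_j$. By Lemma \ref{band}, $A^MRA^M$ is bounded on $\cX^0$; call its norm $\varrho$. The operator $Z_0=Z-R$ is self-adjoint and tridiagonal, and
$$
|\langle Z_0\psi,\psi\rangle|\le\|\psi\|_0^2+\varrho\|A^{-M}\psi\|_0^2=\|S^{-1}\psi\|_0^2,\qquad S=(I+\varrho A^{-2M})^{-1/2}.
$$
Therefore $Z_1=SZ_0S$ is a self-adjoint tridiagonal operator with $\|Z_1\|\le1$. Since $I-S$ maps $\cX^0$ to $\cX^{2M}$, the difference
$$
Z-Z_1=R+(I-S)Z_0+SZ_0(I-S)
$$
is bounded from $\cX^0$ to $\cX^M$. We set $G_1=m_0(1+\theta^2-2\theta Z_1)$.

Now we argue as in \cite{DMS}. The generating function of the Chebyshev polynomials $\mathsf T_n$ gives
$$
G_1^{-1}=\frac1{m_0(1-\theta^2)}\Big(I+2\sum_{n\ge1}\theta^n\,\mathsf T_n(Z_1)\Big).
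$$
Here $\|\mathsf T_n(Z_1)\|\le1$, and $\Pi_k\mathsf T_n(Z_1)\Pi_j=0$ for $n<|k-j|$. This proves (\ref{decay}).
\end{proof}

\begin{theorem}\label{th1}
Assume that the system is observable in average with condition number $\kappa$, and let $s_*$ be given by (\ref{sstar}). Then, with $C$ independent of $N$,
\begin{equation}\label{upper}
\cE_N(\alpha)\le C\left\{
\begin{array}{ll}
N^{-\alpha/d} & \text{if }0\le\alpha<s_*,\\
N^{-s_*/d}\sqrt{\log N} & \text{if }\alpha=s_*,\\
N^{-s_*/d} & \text{if }\alpha>s_*.
\end{array}\right.
\end{equation}
Moreover, if $0\le\alpha<s_*$ and $|\bu|_\alpha<\infty$, then $\hat\psi\in\cX^\alpha$ and $f$ is of class $H^\alpha$.
\end{theorem}

\begin{proof}
Let $|\bu|_\alpha\le1$ and take $G_1$ from Lemma \ref{exact} with $M>\alpha$. Then $G_1\hat\psi=b_1$, where $b_1=b+(G_1-G)\hat\psi$. Since $\|\hat\psi\|_0\le C$, we have $\|b_1\|_\alpha\le C$. Thus the sequence $y_j=q^{\alpha j}\|\Pi_jb_1\|_0$ is bounded in $\ell^2$. As $\theta=q^{-s_*}$, (\ref{decay}) gives
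$$
\|\Pi_k\hat\psi\|_0\le C\sum_jq^{-s_*|k-j|}q^{-\alpha j}y_j .
$$
If $\alpha<s_*$, it follows that $q^{\alpha k}\|\Pi_k\hat\psi\|_0\le C\sum_jq^{-(s_*-\alpha)|k-j|}y_j$. By Young's inequality $\|\hat\psi\|_\alpha\le C$, and so $\|(I-P^N)\hat\psi\|_0\le C\lambda_N^{-\alpha}$.

If $\alpha\ge s_*$, we obtain
$$
q^{s_*k}\|\Pi_k\hat\psi\|_0\le C\sum_{j\le k}q^{-(\alpha-s_*)j}y_j+C\sum_{j>k}q^{-2s_*(j-k)}y_j .
$$
By the Cauchy--Schwarz inequality the right hand side is at most $C\sqrt{k+1}$ for $\alpha=s_*$, and at most $C$ for $\alpha>s_*$. Summing over the blocks with $\ell_{k+1}\ge\lambda_N$, we bound $\|(I-P^N)\hat\psi\|_0$ by $C\lambda_N^{-s_*}\sqrt{\log N}$ and by $C\lambda_N^{-s_*}$ respectively. Weyl's law and Lemma \ref{cea} complete the proof.
\end{proof}

\begin{rem}
For a known velocity we can take $q$ arbitrarily close to $1$ without changing $\kappa$. Then $s_*\to\infty$, in agreement with \cite{EZ}. The proof is also unchanged if the Gramian contains a bounded nonnegative weight on $\Gamma_0$, such as the spatial cutoff proposed in \cite{AC}.
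\end{rem}

\section{Optimality of the rates for the 1-d wave equation}\label{sec4}

In this section $\Omega=(0,1)$, $\Gamma_0=\{1\}$, the velocities $c_-<c_+$ are coprime positive integers, and
\begin{equation}\label{law}
\mu=p_-\delta_{c_-}+p_+\delta_{c_+},\qquad \frac{p_-}{p_+}=q^\gamma,\qquad\gamma\in\R\setminus\{1,2\}.
\end{equation}
We take $T>2$, so that each of the two strings is exactly controllable, and a cutoff such that
\begin{equation}\label{unity}
\sum_{j\in\mathbb Z}\eta(t+2j)=1\qquad\text{for all }t\in\R .
\end{equation}
Some of the cutoffs used in \cite{AC} have this property. Indeed, take $\delta>0$ small and $T=2+3\delta/2$. Let $\eta$ rise from $0$ to $1$ on $[\delta/2,\delta]$, be equal to $1$ on $[\delta,T-\delta]$, and satisfy $\eta(t+2)=1-\eta(t)$ for $t\in[\delta/2,\delta]$.

We first compute the error in the worst case, and then the control of a single mode.

\subsection{Matrix formulation and exact rates}

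\begin{theorem}\label{th2}
Assume (\ref{law}) and (\ref{unity}), and put
$$
s=\min\{|\gamma-1|,|\gamma-2|\},\qquad \kappa=\Big(\frac{1+q^{-s}}{1-q^{-s}}\Big)^2,\qquad \beta=\frac{\log c_-}{\log c_+}\in[0,1).
$$
Then the system is observable in average with condition number $\kappa$, we have $s_*(\kappa,q)=s$, and
\begin{equation}\label{twosided}
\cE_N(\alpha)\asymp\left\{
\begin{array}{ll}
N^{-\alpha} & \text{if }0\le\alpha<s,\\
N^{-s}\sqrt{\log N} & \text{if }\alpha=s,\\
N^{-s-\beta(\alpha-s)} & \text{if }\alpha>s.
\end{array}\right.
\end{equation}
In particular $N^\alpha\cE_N(\alpha)\to\infty$ for all $\alpha\ge s_*$, and if $c_-=1$ the three bounds in (\ref{upper}) are attained.
\end{theorem}

\begin{proof}
We choose $w_n=\sqrt2\sin(n\pi(1-x))$, so that $\lambda_n=n\pi$ and $z_n=\sqrt2$. Let $V_\pm$ be the isometries of $L^2(0,1)$ defined by $V_\pm w_n=w_{c_\pm n}$, and let
$$
B_i=a_i^-V_-+a_i^+V_+,\qquad a_i^\pm=p_\pm c_\pm^{2-i},\qquad i=0,1 .
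$$
Then
\begin{equation}\label{series}
\cO\psi(\tau)=\sqrt2\sum_{n\ge1}\big((B_0\psi^0)_n\cos n\pi\tau+(B_1\psi^1)_n\sin n\pi\tau\big).
\end{equation}
This function has period $2$. By (\ref{unity}) and Parseval's identity,
$$
\langle G\psi,\psi\rangle=2\|B_0\psi^0\|^2+2\|B_1\psi^1\|^2 .
$$
We have $a_i^-/a_i^+=q^{\gamma-2+i}$. Put $\theta_i=q^{-|\gamma-2+i|}$, so that $\max(\theta_0,\theta_1)=q^{-s}<1$. By the triangle inequality, $\|B_iv\|/\|v\|$ lies between $|a_i^+-a_i^-|$ and $a_i^++a_i^-$. The quotient of these two numbers is $(1+\theta_i)/(1-\theta_i)\le\sqrt\kappa$. Hence (\ref{obs}) holds with $m=2(a_0^+-a_0^-)^2$ and $m\omega^2=2(a_1^+-a_1^-)^2$, and $s_*(\kappa,q)=s$.

The function $\sum_j\eta^2(t+2j)$ has a positive minimum, so Lemma \ref{cea}(ii) applies and
\begin{equation}\label{opnorm}
\cE_N(\alpha)\asymp\|(I-P^N)G^{-1}A^{-\alpha}\|_{\mathcal L(\cX^0)} .
\end{equation}

We now invert $G$. Let $U=V_-^*V_+$. As $c_-$ and $c_+$ are coprime, $Uw_n=w_{qn}$ if $c_-$ divides $n$, and $Uw_n=0$ otherwise. Moreover,
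\begin{equation}\label{BB}
B_i^*B_i=\max(a_i^-,a_i^+)^2\,\big(1+\theta_i^2+\theta_i(U+U^*)\big).
\end{equation}
The positive integers split into disjoint chains $n_j=q^jn_0$, $0\le j\le K$. Here $n_0$ is not a multiple of $c_+$, and $K$ is the largest integer such that $c_-^K$ divides $n_0$, with $K=\infty$ if $c_-=1$. Each chain spans a reducing subspace, on which the last factor in (\ref{BB}) is a tridiagonal Toeplitz matrix. Its leading principal minor of order $n$ is $(1-\theta_i^{2n+2})/(1-\theta_i^2)$. By Cramer's rule, its inverse is the symmetric matrix with entries
$$
(-\theta_i)^{k-j}\,\frac{(1-\theta_i^{2(j+1)})(1-\theta_i^{2(K-k+1)})}{(1-\theta_i^2)(1-\theta_i^{2(K+2)})},\qquad j\le k .
$$
The case $K=\infty$ follows by passing to the limit, since the finite sections of a positive definite operator converge. The modulus of these entries is comparable to $\theta_i^{|k-j|}$, uniformly in $j$, $k$ and $K$. Consequently, on every chain and for both components, the $(k,j)$ entry of $G^{-1}A^{-\alpha}$ is bounded by a constant times
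\begin{equation}\label{entry}
q^{-s(k-j)}n_j^{-\alpha}=n_k^{-s}\,n_j^{s-\alpha}.
\end{equation}
For a component with $\theta_i=q^{-s}$ and for $j\le k$, its modulus is comparable to (\ref{entry}).

\emph{Lower bounds.} Let $l$ be the least integer with $c_+^l>N$, and consider the chain that starts at $n_0=c_-^l$. It contains $n_l=c_+^l\asymp N$, and $n_0=n_l^\beta\asymp N^\beta$. The norm in (\ref{opnorm}) is at least the Euclidean norm of the row corresponding to $n_l$. Hence
$$
C\,\cE_N(\alpha)\ge N^{-s}\Big(\sum_{j=0}^ln_j^{2(s-\alpha)}\Big)^{1/2}.
$$
We keep the term $j=l$ if $\alpha<s$, all the $l+1\asymp\log N$ terms if $\alpha=s$, and the term $j=0$ if $\alpha>s$. This gives the three lower bounds in (\ref{twosided}).

\emph{Upper bounds.} For $\alpha\le s$, and also for $c_-=1$, they are contained in Theorem \ref{th1}. Let $\alpha>s$ and $c_->1$. The norm in (\ref{opnorm}) is the supremum of the norms on the individual chains, and only the chains with $n_K>N$ contribute. For such a chain, $n_0\ge c_-^K$ gives $N<q^Kn_0\le n_0^{1/\beta}$. By (\ref{entry}), the Hilbert--Schmidt norm on the chain is at most
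$$
C\Big(\sum_{n_k>N}n_k^{-2s}\Big)^{1/2}\Big(\sum_jn_j^{2(s-\alpha)}\Big)^{1/2}\le CN^{-s}n_0^{s-\alpha}\le CN^{-s-\beta(\alpha-s)} .
$$
The proof is complete.
\end{proof}

\begin{rem}
The choice $\gamma=1-s$ produces any $s>0$, and therefore any $\kappa>1$. The threshold is also optimal for irrational $q$, in the following sense. Given $\alpha>s_*(\kappa,q)$, take a rational $q'\in(1,q)$ with $s_*(\kappa,q')<\alpha$. Theorem \ref{th2} gives a law with condition number $\kappa$, supported in an interval $[c_-,qc_-]$, for which (\ref{claim}) fails.
\end{rem}

\subsection{The control of a single mode}

When $q$ is an integer, the saturation of the rate already occurs for the simplest analytic data.

\begin{proposition}\label{prop}
Assume (\ref{law}) and (\ref{unity}) with $c_-=1$. Let $u^0=u^1=u^1_T=0$, $u^0_T=\sin\pi x$ and $\vartheta=q^{-|\gamma-1|}$. Then
$$
\|f-f^N\|_{L^2(0,T)}\asymp N^{-|\gamma-1|}.
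$$
If $\gamma>1$ the optimal control is the $C^\infty$ function
\begin{equation}\label{smooth}
f(T-\tau)=\frac{\check\eta(\tau)}{2p_-}\sin\pi\tau .
\end{equation}
If $\gamma<1$ it is
\begin{equation}\label{rough}
f(T-\tau)=\frac{\check\eta(\tau)}{2qp_+}\Big[\vartheta\sin\pi\tau+(1-\vartheta^2)\sum_{k\ge1}(-\vartheta)^{k-1}\sin(q^k\pi\tau)\Big],
\end{equation}
and for $0\le\gamma<1$ it is not differentiable at any point where $\eta>0$.
\end{proposition}

\begin{proof}
Here $V_-=I$, $U=V_+$ and $b=(0,w_1/\sqrt2)$. The function $v=\sum_{k\ge0}(-\vartheta)^kw_{q^k}$ satisfies $(I+\vartheta U)v=w_1$. Since $U^*U=I$ and $U^*w_1=0$,
$$
\big(1+\vartheta^2+\vartheta(U+U^*)\big)v=(I+\vartheta U^*)(I+\vartheta U)v=w_1 .
$$
By (\ref{BB}), $\hat\psi^0=0$ and $\hat\psi^1=v/(2\sqrt2\,a^2)$, where $a=\max(p_-,qp_+)$. Therefore $\|(I-P^N)\hat\psi\|_0^2\asymp\sum_{q^k>N}\vartheta^{2k}\asymp N^{-2|\gamma-1|}$, and Lemma \ref{cea}(ii) gives the rate.

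We have $B_1=a(I+\vartheta U)$ if $\gamma>1$, and $B_1=a(\vartheta I+U)$ if $\gamma<1$. Substituting in (\ref{series}) we get (\ref{smooth}) and (\ref{rough}). Finally we use a classical property of lacunary series \cite[Chapter V, \S1]{K}: if an absolutely convergent series $\sum x_k\sin(q^k\pi\tau)$ is differentiable at one point, then $q^kx_k\to0$. For $0\le\gamma<1$ we have $q\vartheta\ge1$, so this condition fails in (\ref{rough}).
\end{proof}

Formula (\ref{weier}) is the case $q=2$, $\gamma=0$. If $\gamma$ is slightly larger than $1$, the data and the optimal control are both smooth, and yet the exponent of convergence is as small as we wish.

\begin{rem}\label{anyeta}
Condition (\ref{unity}) makes the formulas explicit, but it is not the cause of the saturation. Let $c_-=1$, and let $T$ and $\eta$ be arbitrary provided that $W=\sum_j\check\eta(\cdot+2j)$ is everywhere positive. By (\ref{series}), observability holds for both $\eta$ and $\eta^2$. Identify $\cX^r$ with the $2$-periodic $H^r$ functions of mean zero. Then $G=2B^*\mathcal WB$, where $B=B_0\oplus B_1$ and $\mathcal W$ is multiplication by $W$ followed by subtraction of the mean. The operator $\mathcal W$ is an isomorphism of $\cX^r$.

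Take $r>\max\{|\gamma-1|,|\gamma-2|\}$. On $\cH^r$ the operator $U^*$ has norm $q^{-r}$, and $q^{-r}U$ is an isometry which is not onto. Since $q^{-r}<a_i^-/a_i^+<q^r$, it follows that $B^*$ is an isomorphism of $\cX^r$, while $B$ has closed proper range. Thus $G\cX^r$ is a closed proper subspace of $\cX^r$, and it omits some vector $(w_n,0)$ or $(0,w_n)$. For the corresponding single-mode target $\hat\psi\notin\cX^r$. By Lemma \ref{cea}(ii), the error is not $O(N^{-r'})$ for any $r'>r$.
\end{rem}

\section{Lack of smooth controls in average in general domains}\label{sec5}

By (\ref{moment}) and (\ref{series}), the smooth function (\ref{smooth}) is a control in average for the data of Proposition \ref{prop} also when $\gamma<1$. So the roughness of (\ref{rough}) is due to the minimization of the norm. In this section we show that, if the slow wave has no time to cross the domain, all the controls can be rough. This happens in any dimension and any smooth domain.

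We assume that the wave equation with velocity one is observable from $\Gamma_0$ in some time. That is, there are $T_*,m_*>0$ such that
\begin{equation}\label{single}
\|\cO_1\psi\|^2_{L^2((0,T_*)\times\Gamma_0)}\ge m_*\|\psi\|_0^2,\qquad\psi\in\cX^0 .
\end{equation}
This is always true for $\Gamma_0=\Gamma$ \cite{Li}; see \cite{BLR} for the geometric control condition.

Let $r_0>0$ be such that every point of $\Gamma$ lies on the boundary of a ball of radius $r_0$ contained in $\Omega$. We fix a time $0<T<r_0/4$, a cutoff $\eta\not\equiv0$, and an open ball $\cB\subset\Omega$ at distance greater than $T$ from $\Gamma$. Let $\mathcal D(\overline\cB)$ be the Fr\'echet space of $C^\infty$ functions supported in $\overline\cB$. We normalize $c_-=1$. By a change of the unit of time, this covers every $T>0$ as long as $c_-T<r_0/4$.

\subsection{Comparison of the fast and the slow wave}

We use two classical facts on the problem
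\begin{equation}\label{bvp}
v_{\tau\tau}-c^2\Delta v=0\ \text{ in }\R\times\Omega,\qquad v=F\ \text{ on }\R\times\Gamma,
\end{equation}
where $F$ is a compactly supported distribution. Let $v_+$ and $v_-$ be the solutions that vanish for $\tau\ll0$ and for $\tau\gg0$ respectively. Denote by $(\xi,\zeta)$ the variables dual to $(\tau,x)\in\R\times\Gamma$, and put
$$
Y=(-r_0/2,r_0/2)\times\Gamma,\qquad \cC=\{|\zeta|\le|\xi|/2\}.
$$

\begin{enumerate}
\item[(E)] \emph{Elliptic region.} If $WF(F)\subset\{|\xi|<c|\zeta|\}$, then $v_+$ is $C^\infty$ up to the boundary for all times later than the support of $F$.

\item[(H)] \emph{Hyperbolic region.} Let $c=1$. There are properly supported classical pseudodifferential operators $\Lambda_\pm$ of order one on $Y$, with principal symbols $\pm i\xi\sqrt{1-|\zeta|^2/\xi^2}$ near $\cC$, with the following property. If $F$ has compact support in $Y$ and $WF(F)\subset\cC$, then $\partial_\nu v_\pm-\Lambda_\pm F\in C^\infty(Y)$.
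\end{enumerate}
These statements come from the evanescent and the geometric optics parametrices for (\ref{bvp}). See \cite[Chapter IX]{T} and \cite[Chapter XXIV]{H}, and \cite[Section 3]{SY} for the operators $\Lambda_\pm$. There is no reflected term in (H) for the following reason. The rays issued from $\cC$ make an angle at most $\pi/6$ with the normal. They stay in an interior ball for a time at least $\sqrt3\,r_0$, which exceeds the duration of $Y$. For $d=1$ we have $\zeta=0$, and (E) and (H) follow from d'Alembert's formula.

The meaning of the next lemma is simple. The part of a control that radiates into the fast medium enters the slow medium almost along the normal, and for a short time it can be recovered from the slow wave. Sobolev norms of $F$ are those of the cylinder $\R\times\Gamma$.

\begin{lem}\label{micro}
There is $C_0\ge1$, depending only on $\Omega$, $r_0$ and $T$, with the following property. For every $q\ge3$, $M\in\mathbb N$ and $\chi\in C^\infty(\R)$ there is $C$ such that, for all $F\in L^2(\R\times\Gamma)$ supported in $\{|\tau|\le2T\}$,
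\begin{align}
\|L_qF\|_0&\le C_0\|L_1F\|_0+C\|F\|_{H^{-M}},\label{ma}\\
\|L_q(\chi F)\|_M&\le C\big(\|L_1F\|_{M+1}+\|F\|_{L^2}\big).\label{mb}
\end{align}
\end{lem}

\begin{proof}
Solving (\ref{ode}) for $v_\pm$, we find
\begin{equation}\label{vpm}
v_+-v_-=c\,\big[\sin(c\tau A)(L_cF)^0-\cos(c\tau A)(L_cF)^1\big].
\end{equation}
A Dirichlet wave that is smooth up to the boundary has its data in every $\cH^M$. Hence, in the situation of (E), $L_cF\in\cX^M$ for all $M$. Taking the normal derivative in (\ref{vpm}) for $c=1$, we also get
\begin{equation}\label{dn}
\partial_\nu(v_+-v_-)=\partial_\tau\cO_1L_1F=\cO_1L_1\partial_\tau F .
\end{equation}
The last equality holds because $\cO_1L_1$ has the kernel $\sum_n\cos(\lambda_n(\tau-\tau'))z_n(x)z_n(x')$. Note that this kernel is real and symmetric.

We fix a self-adjoint classical pseudodifferential operator $Q$ of order zero, with kernel compactly supported in $Y\times Y$ and with microsupport in $\cC$. We choose it so that $I-Q$ is of order $-\infty$ in a conic neighborhood of $\{|\tau|\le2T,\ |\zeta|\le|\xi|/3\}$. It does not depend on $q$ or $M$.

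\emph{The part $(I-Q)F$.} Let $F$ be any distribution supported in $\{|\tau|\le2T\}$. Then $\chi(I-Q)F$ has compact support, and its wave front set lies in $\{|\xi|<3|\zeta|\}$. This is inside the elliptic region for the velocity $q$. By (E) and the closed graph theorem,
\begin{equation}\label{ell}
\|L_q(\chi(I-Q)F)\|_M\le C\|F\|_{H^{-M}} .
\end{equation}

\emph{The part $QF$.} The operator $\Lambda_+-\Lambda_-$ is elliptic on $\cC$. So there is an operator $E$ of order $-1$, with kernel compactly supported in $Y\times Y$ and microsupport in $\cC$, such that $(\Lambda_+-\Lambda_-)E-Q$ is smoothing. By (H) and (\ref{dn}), the operator
$$
\mathcal R=\cO_1L_1\partial_\tau E-Q
$$
maps all distributions on $Y$ to $C^\infty(Y)$. By the closed graph theorem its kernel is in $C^\infty(Y\times Y)$, and it is compactly supported in the second variable. Taking adjoints,
\begin{equation}\label{recover}
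QF=(\partial_\tau E)^*\,\cO_1L_1F-\mathcal R^*F .
\end{equation}
The operator $(\partial_\tau E)^*$ has order zero. Thus (\ref{direct}) gives
$$
\|QF\|_{L^2}\le C'\|L_1F\|_0+C\|F\|_{H^{-M}},
$$
with $C'$ independent of $q$ and $M$. Again by (\ref{direct}), $L_q:L^2(Y)\to\cX^0$ is bounded uniformly for $q\ge1$. Together with (\ref{ell}) for $\chi=1$, this proves (\ref{ma}).

By the trace theorem, $\|\cO_1\psi\|_{H^M(Y)}\le C\|\psi\|_{M+1}$. Hence (\ref{deriv}) and (\ref{recover}) give
$$
\|L_q(\chi QF)\|_M\le C\|QF\|_{H^M}\le C\big(\|L_1F\|_{M+1}+\|F\|_{L^2}\big).
$$
Adding (\ref{ell}) we obtain (\ref{mb}).
\end{proof}

\subsection{Smooth targets without smooth controls}

\begin{theorem}\label{th3}
Assume (\ref{single}), and let $T$, $\eta$, $\cB$ and $C_0$ be as above. There are $q_0\ge3$, $\varepsilon_0\in(0,1)$ and $\kappa_0>1$ such that the following holds for all real $q\ge q_0$ and all $0<\varepsilon\le\varepsilon_0$. Let
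$$
\mu=p_-\delta_1+p_+\delta_q,\qquad p_-=\varepsilon q\,p_+,\qquad s_1=\frac{\log(C_0/\varepsilon)}{\log q}.
$$
\begin{enumerate}
\item[(i)] The system is observable in average with condition number $\kappa_0$. In particular, all data in $L^2(\Omega)\times H^{-1}(\Omega)$ are controllable in average.
\item[(ii)] For every $g$ in a residual subset of $\mathcal D(\overline\cB)$, no control in average from $(0,0)$ to $(0,g)$ is of class $H^s$ for any $s>s_1$.
\item[(iii)] For these data, $\limsup_{N\to\infty}N^{s/d}\|f-f^N\|_{L^2}=\infty$ for all $s>s_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: observability.} In the variable $\varphi=p_+D_q\psi$ we have
$$
\cO\psi=\cO_q\varphi+\varepsilon\,\cO_1(q^{-1}\varphi^0,\varphi^1).
$$
By (\ref{direct}), the operators $\cO_1$ and $\cO_q$ from $\cX^0$ to $L^2((0,T)\times\Gamma)$ are bounded by a constant $C_1$ independent of $q\ge1$. Let $J$ be an interval on which $\check\eta$ has a positive lower bound, and let $q_0=\max(3,T_*/|J|)$. By conservation of energy, (\ref{single}) holds on every interval of length $T_*$. Hence, for $q\ge q_0$,
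$$
\|\cO_q\varphi\|^2_{L^2(J\times\Gamma_0)}\ge\frac{m_*}q\Big\lfloor\frac{q|J|}{T_*}\Big\rfloor\|\varphi\|_0^2\ge m_1^2\|\varphi\|_0^2,\qquad m_1^2=\frac{m_*|J|}{2T_*}.
$$
Let $\varepsilon_0=m_1/(2C_1)\le1/2$. For $\varepsilon\le\varepsilon_0$ we obtain
$$
\frac{m_1}2\|\varphi\|_0\le\|\cO\psi\|_{L^2(J\times\Gamma_0)}\le\|\cO\psi\|_{L^2((0,T)\times\Gamma_0)}\le2C_1\|\varphi\|_0 .
$$
This proves (\ref{obs}) with $\omega=1/q$ and a condition number $\kappa_0$ independent of $q$ and $\varepsilon$. It also proves the lower bound with $\eta^2$ in place of $\eta$.

\emph{Step 2: an identity between the two waves.} In Steps 2 to 4, $f$ is any control in average from $(0,0)$ to $(0,g)$, with $g\in\mathcal D(\overline\cB)$, which is of class $H^s$ for some $s>s_1$. Let $h(\tau)=f(T-\tau)$ and
$$
F(\tau)=h(\tau)-h(-\tau).
$$
Then $F\in H^s(\R;L^2(\Gamma))$ is odd and supported in $\{|\tau|\le T\}$. By (\ref{state}), $L_cF=(0,2c^{-1}u(T;c))$. The condition $p_-u(T;1)+p_+u(T;q)=0$ therefore becomes
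\begin{equation}\label{eigen}
L_qF=-\varepsilon L_1F .
\end{equation}

\emph{Step 3: gain of regularity.} We claim that for every $M\in\mathbb N$
\begin{equation}\label{gain}
\|L_1F\|_{2M}\le C_M\|f\|_{L^2},
\end{equation}
where $C_M$ does not depend on $f$, $g$ or $s$. It is enough to consider $2M>s_1$, and after decreasing $s$ we may assume $s_1<s\le2M$.

For $r>0$ let $\delta_rF=2F-F(\cdot+r)-F(\cdot-r)$. This is the Fourier multiplier $4\sin^2(r\xi/2)$ in time, and the definition of $L_c$ shows that $L_c\delta_rF=4\sin^2(crA/2)L_cF$. Define
$$
\Phi(r)=\big\|(2\sin(rA/2))^{2M}L_1F\big\|_0=\|L_1\delta_r^MF\|_0 .
$$
By (\ref{eigen}), $\|L_q\delta_r^MF\|_0=\varepsilon\,\Phi(qr)$. For $r\le T/M$ the function $\delta_r^MF$ is supported in $\{|\tau|\le2T\}$, and $\|\delta_r^MF\|_{H^{-2M}}\le r^{2M}\|F\|_{L^2}$. We apply (\ref{ma}) to it, with $2M$ in place of $M$. Since $C_0/\varepsilon=q^{s_1}$, we get
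$$
\Phi(qr)\le q^{s_1}\Phi(r)+Cr^{2M}\|f\|_{L^2},\qquad0<r\le T/M,
$$
where $C$ does not depend on $f$, $g$ or $s$. Iterating $n$ times,
$$
\Phi(r)\le q^{ns_1}\Phi(q^{-n}r)+Cr^{2M}\|f\|_{L^2}\sum_{j=1}^nq^{(j-1)s_1-2Mj},\qquad0<r\le T/M .
$$
On the other hand, by (\ref{direct}) and Plancherel's theorem,
$$
\Phi(r)\le C'\|\delta_r^MF\|_{L^2}\le C''r^s\|F\|_{H^s(\R;L^2(\Gamma))},\qquad0<r\le T/M .
$$
As $s>s_1$, the term $q^{ns_1}\Phi(q^{-n}r)$ tends to zero when $n\to\infty$. As $2M>s_1$, the series converges. Thus $\Phi(r)\le C_Mr^{2M}\|f\|_{L^2}$. We divide by $r^{2M}$ and let $r\to0$. Fatou's lemma gives (\ref{gain}).

\emph{Step 4: the targets form a meagre set.} Fix $\chi\in C^\infty(\R)$ with $\chi=0$ for $\tau\le0$ and $\chi=1$ for $\tau\ge T/q$. Then $\chi h=\chi F$. By the finite speed of propagation, the slow wave vanishes in $\cB$ at time $T$, together with its time derivative. The same is true for the fast wave generated by $(1-\chi)h$, because this part of the control acts only during the last $T/q$ units of time. Hence, by (\ref{state}),
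$$
g=p_+q^2A\big(L_q(\chi F)\big)^0\qquad\text{in }\cB .
$$
Now (\ref{mb}), (\ref{gain}) and the embedding $\cH^M\subset H^M(\Omega)$ give constants $K_M$, independent of $f$, $g$ and $s$, such that
$$
\|g\|_{H^M(\cB)}\le K_M\|f\|_{L^2}\qquad\text{for all }M\in\mathbb N .
$$
Therefore $g\in\bigcup_{n\ge1}n\mathcal K$, where
$$
\mathcal K=\{g\in\mathcal D(\overline\cB):\ \|g\|_{H^M(\cB)}\le K_M\text{ for all }M\}.
$$
The set $\mathcal K$ is compact in the infinite dimensional Fr\'echet space $\mathcal D(\overline\cB)$, so it is nowhere dense. The complement of $\bigcup_nn\mathcal K$ is the residual set in (ii).

\emph{Step 5: the discrete controls.} Let $g$ be as in (ii), and let $f$ be the optimal control. Suppose that $\|f-f^N\|_{L^2}=O(N^{-s/d})$ for some $s>s_1$. By Step 1 and Lemma \ref{cea}(ii), $\|(I-P^N)\hat\psi\|_0=O(\lambda_N^{-s})$. Thus $\hat\psi\in\cX^{s'}$ for $s_1<s'<s$. By Lemma \ref{cea}(iii), $f$ is of class $H^{s'}$, which contradicts (ii).
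\end{proof}

\begin{rem}
Take $\varepsilon=\varepsilon_0$ and $g$ as in (ii). Let $\bar s$ be the supremum of the exponents $s$ for which some control in average from $(0,0)$ to $(0,g)$ is of class $H^s$. Theorems \ref{th1} and \ref{th3} give
$$
\frac1{\log q}\,\log\frac{\sqrt{\kappa_0}+1}{\sqrt{\kappa_0}-1}\ \le\ \bar s\ \le\ \frac1{\log q}\,\log\frac{C_0}{\varepsilon_0}.
$$
In particular $\bar s<1/2$ for large $q$. Then no control has bounded variation in time with values in $L^2(\Gamma_0)$. No modification of the functional, by cutoffs or otherwise, can produce smooth controls for these data.
\end{rem}

\section{Conclusions}\label{sec6}

Under the observability hypothesis of \cite{AC}, the spectral method always converges at an algebraic rate for smooth data. The regularity of the data is transferred to the optimal control below the exponent $s_*(\kappa,q)$, and no larger threshold depending only on $\kappa$ and $q$ is valid. Beyond it, the optimal control of a string can be a Weierstrass function. In any smooth domain there are exactly controllable examples in which all the controls of some smooth targets are rough.

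Some questions remain. The exact value of $s_*$ is shown to be attained only for $d=1$. For $d\ge2$ we obtain its order of magnitude as $q\to\infty$, in a regime where the slow wave alone is not controllable. We do not know whether, in a general domain, the optimal control must lose regularity when each of the two waves is controllable in time $T$. Finally, small oscillations of the averaged control are reported in Experiment 4 of \cite{AC}, for a law concentrated near two velocities. They resemble the first terms of (\ref{rough}), but that law has no atoms, and by Remark \ref{atoms} our theorems do not apply to it.

\begin{thebibliography}{99}

\bibitem{AC} M. Abdelli and C. Castro, Numerical approximation of the averaged controllability for the wave equation with unknown velocity of propagation, \emph{ESAIM Control Optim. Calc. Var.} 27 (2021), Paper No. 64; arXiv:2010.08746.

\bibitem{BE} J. A. B\'arcena-Petisco and F. Et-Tahri, Averaged controllability of the random Schr\"odinger equation with diffusivity following absolutely continuous distributions, arXiv:2503.04465 (2025).

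\bibitem{BBL} C. Bardos, F. Bourquin and G. Lebeau, Calcul de d\'eriv\'ees normales et m\'ethode de Galerkin appliqu\'ee au probl\`eme de contr\^olabilit\'e exacte, \emph{C. R. Acad. Sci. Paris S\'er. I} 313 (1991), 757--760.

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem{B} F. Bourquin, Approximation theory for the problem of exact controllability of the wave equation with boundary control, in \emph{Second International Conference on Mathematical and Numerical Aspects of Wave Propagation}, SIAM, Philadelphia, 1993, 103--112.

\bibitem{DL} B. Dehman and G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, \emph{SIAM J. Control Optim.} 48 (2009), 521--550.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

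\bibitem{EZ} S. Ervedoza and E. Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1375--1401.

\bibitem{H} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators III}, Springer, Berlin, 1985.

\bibitem{K} Y. Katznelson, \emph{An Introduction to Harmonic Analysis}, third edition, Cambridge University Press, 2004.

\bibitem{LaZ} M. Lazar and E. Zuazua, Averaged control and observation of parameter-depending wave equations, \emph{C. R. Math. Acad. Sci. Paris} 352 (2014), 497--502.

\bibitem{Li} J.-L. Lions, Exact controllability, stabilization and perturbations for distributed systems, \emph{SIAM Rev.} 30 (1988), 1--68.

\bibitem{LoZ} J. Loh\'eac and E. Zuazua, Averaged controllability of parameter dependent conservative semigroups, \emph{J. Differential Equations} 262 (2017), 1540--1574.

\bibitem{LuZ} Q. L\"u and E. Zuazua, Averaged controllability for random evolution partial differential equations, \emph{J. Math. Pures Appl.} 105 (2016), 367--414.

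\bibitem{P} L. Pandolfi, Controllability and lack of controllability with smooth controls in viscoelasticity via moment methods, arXiv:1709.04414 (2017).

\bibitem{SY} P. Stefanov and Y. Yang, The inverse problem for the Dirichlet-to-Neumann map on Lorentzian manifolds, \emph{Anal. PDE} 11 (2018), 1381--1414.

\bibitem{T} M. E. Taylor, \emph{Pseudodifferential Operators}, Princeton University Press, 1981.

\bibitem{Z} E. Zuazua, Averaged control, \emph{Automatica} 50 (2014), 3077--3087.

\end{thebibliography}

\end{document}
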